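# A short convergence proof for extended and constrained linear iterative methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nicola, Petra, Popa and Schnörr introduced a class of linear iterative methods, containing those of Kaczmarz and Cimmino, which can be extended to inconsistent problems and combined with a constraining function. Their main theorem states that the constrained extended iteration converges to a constrained least-squares solution whenever one exists. We give a self-contained proof, under their assumptions on the iteration matrices, based on one chain of two inequalities. The same chain yields their convergence theorems for the basic, the extended and the constrained iteration. The constraining function need only be nonexpansive and idempotent, and the initial approximation is arbitrary.

**Keywords:** algebraic reconstruction techniques; inconsistent least-squares problems; constraining strategies; Fejér monotonicity; Cimmino algorithm

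*AMS Subject Classifications:* 65F10; 65F20

## 1. Introduction

Discrete models in computerized tomography lead to linear systems $\mathbf Ax=b$, with a real $m\times n$ matrix $\mathbf A$ and measured data $b\in\mathbb R^m$. Noise usually makes such a system inconsistent, so one looks for $x\in\mathbb R^n$ with

$$\|\mathbf Ax-b\|=\min_{z\in\mathbb R^n}\|\mathbf Az-b\|. \tag{1}$$

The algebraic reconstruction techniques (ART) of Kaczmarz [7] and Cimmino [4] are instances of the following scheme, in which $\mathbf T$ is an $n\times n$ and $\mathbf R$ an $n\times m$ matrix.

**Algorithm 1** General ART (GenART)
*Initialization:* $x^0\in\mathbb R^n$.
*Iterative step:*

$$x^{k+1}=\mathbf Tx^k+\mathbf Rb. \tag{2}$$

This scheme admits two modifications. *Extending* [12] corrects $b$ during the iteration, so that the limit solves (1) in the inconsistent case too. *Constraining* [8] applies a function $C$ after each step, so that the iterates respect prior information about the image. Popa [13] combined the two for Kaczmarz's method. Nicola, Petra, Popa and Schnörr [10] proved convergence of the general scheme (2) and of its extended, constrained and constrained extended versions in their Theorems 2.2, 2.6, 2.9 and 2.11. We call the last of these the main theorem, and we prove all four.

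The proofs in [10] are separate. The extended method is handled by solving an error recursion, and the constrained method by a case distinction and two arguments by contradiction. For the main theorem, the two decisive steps are referred to the proofs of Lemmas 4 and 5 in [13]. Later work treats families of constraining functions [3,11] and projected block methods [9].

The simplest earlier argument known to us, and the closest to ours, is that of Censor, Pantelimon and Popa [3], which is related to the theory of paracontractions [6]. It concerns the constrained method without extension, and it uses the strictness condition of [8]:

$$\|Cx-Cy\|=\|x-y\|\ \Longrightarrow\ Cx-Cy=x-y. \tag{3}$$

One shows there that $Q=\mathbf T(\cdot)+\mathbf Rb$ has the same property and that the composition $CQ$ inherits it. A squeezing argument then shows that cluster points are fixed by $CQ$, and the fixed points of $Q$ are computed with a Neumann series [3, Propositions 5, 3, 2 and Lemma 1].

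We also use a squeezing argument, but we apply it to $\|\mathbf T(x^k-z)\|$, where $z$ is a constrained solution. This quantity involves neither $C$ nor the right-hand side, and it shows directly that a cluster point $u$ satisfies $\mathbf Au=\mathbf Az$. Condition (3), the study of the composition and the computation of fixed-point sets all become unnecessary. Since we never pass to the limit in the iteration itself, the extension costs only the tail of a geometric series.

The ingredients are classical. The splitting of $\mathbf T$ goes back to Tanabe [14]. Adding the tail of a series to restore monotonicity, and then using a cluster point as the reference point, is the quasi-Fejér method (see [5]). It is also known in fixed-point theory that strictness of one factor in a composition can suffice (see [1, Chapter 4] and [2]). Our contribution is the short proof obtained by combining these ideas, and it uses no result from the cited works.

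Section 2 contains the assumptions and the convergence proofs. In Section 3, we check the assumptions for Cimmino's algorithm.

## 2. Convergence of the extended and constrained procedures

We write $\|\cdot\|$ for the Euclidean and the spectral norm, $\mathcal N(\cdot)$ and $\mathcal R(\cdot)$ for null space and range, and $P_S$ for the orthogonal projection onto a subspace $S$. We split the data as

$$b=p+q,\qquad p=P_{\mathcal R(\mathbf A)}(b),\quad q=P_{\mathcal N(\mathbf A^{\mathrm T})}(b).$$

If $x_{\mathrm{LS}}\in\mathcal R(\mathbf A^{\mathrm T})$ denotes the minimal norm solution of (1), then the set of all solutions is

$$\mathrm{LSS}(\mathbf A;b)=\{x:\mathbf Ax=p\}=x_{\mathrm{LS}}+\mathcal N(\mathbf A). \tag{4}$$

The assumptions on $\mathbf T$ and $\mathbf R$ are

$$\mathbf I-\mathbf T=\mathbf{RA}, \tag{5}$$

$$\mathcal R(\mathbf R)\subset\mathcal R(\mathbf A^{\mathrm T}), \tag{6}$$

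$$\|\widetilde{\mathbf T}\|<1,\quad\text{where }\widetilde{\mathbf T}=\mathbf TP_{\mathcal R(\mathbf A^{\mathrm T})}. \tag{7}$$

Those on the constraining function $C:\mathbb R^n\to\mathbb R^n$ are

$$\|Cx-Cy\|\le\|x-y\|\quad\text{for all }x,y\in\mathbb R^n, \tag{8}$$

$$Cy=y\quad\text{for all }y\in\mathrm{Im}(C). \tag{9}$$

*Remark 1* These are conditions (8), (11), (12), (48) and (50) of [10]. By (5) and (6), $\mathbf T$ is the identity on $\mathcal N(\mathbf A)$ and maps $\mathcal R(\mathbf A^{\mathrm T})$ into itself, so the other two matrix assumptions of [10] hold automatically, as noted in [3]. By (8) and (9), the set $\mathrm{Im}(C)=\{y:Cy=y\}$ is closed.

We begin with a known property of $\mathbf T$ [10,14].

**Proposition 2.1** *If (5)–(7) hold, then $\|\mathbf Tv\|\le\|v\|$ for every $v\in\mathbb R^n$, and equality implies $\mathbf Av=0$.*

*Proof* Write $v=v'+v''$ with $v'\in\mathcal N(\mathbf A)$ and $v''\in\mathcal R(\mathbf A^{\mathrm T})$. The vectors $\mathbf Tv'=v'$ and $\mathbf Tv''=\widetilde{\mathbf T}v''\in\mathcal R(\mathbf A^{\mathrm T})$ are orthogonal, so

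$$\|\mathbf Tv\|^2=\|v'\|^2+\|\widetilde{\mathbf T}v''\|^2\le\|v'\|^2+\|v''\|^2=\|v\|^2 .$$

By (7), the inequality is strict unless $v''=0$. ∎

The next proposition contains the whole convergence argument.

**Proposition 2.2** *Suppose that (5)–(9) hold and that $c,b^1,b^2,\ldots\in\mathbb R^m$ satisfy*

$$\sum_{j\ge1}\|\mathbf R(b^j-c)\|<\infty,\qquad \mathcal W:=\{z\in\mathrm{Im}(C):\mathbf Az=c\}\ne\emptyset. \tag{10}$$

*Then, for every $x^0\in\mathbb R^n$, the sequence defined by*

$$x^{k+1}=C[\mathbf Tx^k+\mathbf Rb^{k+1}] \tag{11}$$

*converges to an element of $\mathcal W$.*

*Proof* Put $t_k=\sum_{j>k}\|\mathbf R(b^j-c)\|$, so that $t_k\to0$. By (5) and (9), every $z\in\mathcal W$ satisfies $z=C[\mathbf Tz+\mathbf Rc]$. Subtracting this from (11) and using (8), the triangle inequality and Proposition 2.1, we get

$$\|x^{k+1}-z\|+t_{k+1}\ \le\ \|\mathbf T(x^k-z)\|+t_k\ \le\ \|x^k-z\|+t_k. \tag{12}$$

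Thus the right-hand member is non-negative and non-increasing in $k$. It therefore converges, and the middle member has the same limit:

$$\lim_{k\to\infty}\|\mathbf T(x^k-z)\|=\lim_{k\to\infty}\|x^k-z\|<\infty\qquad\text{for every }z\in\mathcal W. \tag{13}$$

Fix $z\in\mathcal W$. By (13), the sequence $(x^k)$ is bounded, so a subsequence converges to some $u$, which lies in the closed set $\mathrm{Im}(C)$. Along this subsequence, (13) gives $\|\mathbf T(u-z)\|=\|u-z\|$. Hence $\mathbf Au=\mathbf Az=c$ by Proposition 2.1, that is, $u\in\mathcal W$.

We may now take $z=u$ in (13). The limit of $\|x^k-u\|$ exists, and it is zero along the subsequence. Therefore $x^k\to u$. ∎

The extending procedure uses an $m\times m$ matrix $\mathbf U$ which plays for $\mathbf A^{\mathrm T}$ the role that $\mathbf T$ plays for $\mathbf A$. Of its properties [10, Equations (31)–(33)], we need

$$\mathbf Uy=y\ \text{ for } y\in\mathcal N(\mathbf A^{\mathrm T}),\qquad \mathbf U(\mathcal R(\mathbf A))\subset\mathcal R(\mathbf A),\qquad \delta:=\|\mathbf UP_{\mathcal R(\mathbf A)}\|<1. \tag{14}$$

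By Remark 1, these hold whenever (5)–(7) are satisfied with $(\mathbf A^{\mathrm T},\mathbf U,\mathbf S)$ in place of $(\mathbf A,\mathbf T,\mathbf R)$, for some $m\times n$ matrix $\mathbf S$.

**Algorithm 2** Constrained Extended General ART (CEGenART)
*Initialization:* $x^0\in\mathbb R^n$, $y^0=b$.
*Iterative step:*

$$y^{k+1}=\mathbf Uy^k,\qquad b^{k+1}=b-y^{k+1},\qquad x^{k+1}=C[\mathbf Tx^k+\mathbf Rb^{k+1}]. \tag{15}$$

We can now prove the main theorem [10, Theorem 2.11].

**Theorem 2.3** *Suppose that (5)–(9) and (14) hold and that $\mathcal V=\mathrm{LSS}(\mathbf A;b)\cap\mathrm{Im}(C)$ is non-empty. Then, for every $x^0\in\mathbb R^n$, the iterates $x^k$ of CEGenART converge to an element of $\mathcal V$.*

*Proof* By (14), we have $y^k=\mathbf U^k(p+q)=\mathbf U^kp+q$, and so

$$\|b^k-p\|=\|\mathbf U^kp\|\le\delta^k\|p\|.$$

Thus Proposition 2.2 applies with $c=p$, for which $\mathcal W=\mathcal V$ by (4). ∎

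Without the correction of the right-hand side, the method takes the following form.

**Algorithm 3** Constrained General ART (CGenART)
*Initialization:* $x^0\in\mathbb R^n$.
*Iterative step:*

$$x^{k+1}=C[\mathbf Tx^k+\mathbf Rb]. \tag{16}$$

Its limits are shifted least-squares solutions. The matrix $\mathbf I-\widetilde{\mathbf T}$ is invertible by (7), and, following [10], we set

$$\mathbf G=(\mathbf I-\widetilde{\mathbf T})^{-1}\mathbf R,\qquad\Delta=\mathbf Gq,\qquad \mathcal V^*=\{z\in\mathrm{Im}(C):z-\Delta\in\mathrm{LSS}(\mathbf A;b)\}. \tag{17}$$

The next result is [10, Theorem 2.9], without the hypothesis (3).

**Theorem 2.4** *Suppose that (5)–(9) hold and that $\mathcal V^*$ is non-empty. Then, for every $x^0\in\mathbb R^n$, the iterates of CGenART converge to an element of $\mathcal V^*$.*

*Proof* By (17), $\Delta=\widetilde{\mathbf T}\Delta+\mathbf Rq$, and this vector lies in $\mathcal R(\mathbf A^{\mathrm T})$ by (6) and Remark 1. Hence $\widetilde{\mathbf T}\Delta=\mathbf T\Delta$ and $\mathbf Rq=(\mathbf I-\mathbf T)\Delta=\mathbf{RA}\Delta$. The vector $c=p+\mathbf A\Delta$ therefore satisfies $\mathbf Rc=\mathbf Rb$. Proposition 2.2 applies with this $c$ and $b^j=b$, and $\mathcal W=\mathcal V^*$ by (4). ∎

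For $C=\mathbf I$, Algorithm 3 is GenART and Algorithm 2 is its extended version, EGenART. This gives Theorems 2.2 and 2.6 of [10].

**Theorem 2.5** *Suppose that (5)–(7) hold, and let $x^0\in\mathbb R^n$.*

(i) *The iterates of GenART converge to $P_{\mathcal N(\mathbf A)}(x^0)+\mathbf Gb$. Moreover, $\mathbf Gb=x_{\mathrm{LS}}+\Delta$, and $\Delta=0$ if $\mathbf Ax=b$ is consistent.*

(ii) *If (14) also holds, the iterates of EGenART converge to $P_{\mathcal N(\mathbf A)}(x^0)+x_{\mathrm{LS}}$.*

*Proof* For $C=\mathbf I$, the sets $\mathcal V^*=x_{\mathrm{LS}}+\Delta+\mathcal N(\mathbf A)$ and $\mathcal V=x_{\mathrm{LS}}+\mathcal N(\mathbf A)$ are non-empty. By Theorems 2.4 and 2.3, both limits exist, and their components in $\mathcal R(\mathbf A^{\mathrm T})$ are $x_{\mathrm{LS}}+\Delta$ and $x_{\mathrm{LS}}$, respectively.

Every increment $x^{k+1}-x^k=\mathbf R(b^{k+1}-\mathbf Ax^k)$, with $b^{k+1}=b$ in case (i), lies in $\mathcal R(\mathbf A^{\mathrm T})$. The component in $\mathcal N(\mathbf A)$ therefore remains that of $x^0$.

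Finally, $(\mathbf I-\widetilde{\mathbf T})x_{\mathrm{LS}}=\mathbf{RA}x_{\mathrm{LS}}=\mathbf Rp$, so $\mathbf Gb=\mathbf Gp+\mathbf Gq=x_{\mathrm{LS}}+\Delta$. In the consistent case, $q=0$. ∎

*Remark 2* In [10], condition (3) is a hypothesis of Theorem 2.9 and is used in its proof. It also appears in the definition of CEGenART, although it is not listed among the hypotheses of Theorem 2.11. Theorem 2.3 covers both readings.

**Example 2.6** The orthogonal projection onto a non-empty closed convex set, such as a box, satisfies (8) and (9). So does $Cx=(|x_1|,\dots,|x_n|)^{\mathrm T}$, the reflection into the non-negative orthant used in [2]. The latter violates (3), as $x=(-1,0,\dots,0)^{\mathrm T}$ and $y=0$ show, but Theorems 2.3 and 2.4 still apply to it. Hard thresholding at a positive level violates (8), and is covered neither by our theorems nor by those of [10].

## 3. Application – Cimmino's algorithm

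Suppose that all rows $\mathbf A_i$ and columns $\mathbf A^j$ of $\mathbf A$ are non-zero. Choose positive weights with $\sum_{i=1}^m\omega_i=\sum_{j=1}^n\alpha_j=1$, and put

$$\mathbf D=\operatorname{diag}\big(\omega_i/\|\mathbf A_i\|^2\big),\qquad \mathbf E=\operatorname{diag}\big(\alpha_j/\|\mathbf A^j\|^2\big).$$

Cimmino's method [4] takes the weighted mean of the reflections of $x^k$ in the hyperplanes $\mathbf A_i^{\mathrm T}x=b_i$. The method and its extension correspond to

$$\mathbf R=2\mathbf A^{\mathrm T}\mathbf D,\qquad \mathbf T=\mathbf I-2\mathbf A^{\mathrm T}\mathbf{DA},\qquad \mathbf U=\mathbf I-2\mathbf{AEA}^{\mathrm T}. \tag{18}$$

The assumptions are checked in [10, Proposition 3.1] by strict convexity of the norm. For completeness, we check them by the standard trace argument.

**Proposition 3.1** *If $\mathbf A$ has no zero row or column and $\operatorname{rank}(\mathbf A)\ge2$, then the matrices (18) satisfy (5)–(7) and (14).*

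*Proof* Conditions (5) and (6) are immediate. The matrix $\mathbf A^{\mathrm T}\mathbf{DA}$ is symmetric and positive semidefinite, with range $\mathcal R(\mathbf A^{\mathrm T})$ and trace $\sum_i\omega_i=1$. Counted with multiplicity, it has at least two positive eigenvalues, so each positive eigenvalue $\lambda$ lies in $(0,1)$. The restriction of $\mathbf T$ to $\mathcal R(\mathbf A^{\mathrm T})$ is thus symmetric with eigenvalues $1-2\lambda\in(-1,1)$, which proves (7). The same argument for $\mathbf A^{\mathrm T}$, with $\mathbf S=2\mathbf{AE}$, gives (14). ∎

For such a matrix $\mathbf A$, Theorem 2.5 gives the limits of Cimmino's algorithm and of its extension. If $C$ satisfies (8) and (9), Theorems 2.4 and 2.3 give convergence of their constrained versions whenever $\mathcal V^*$, respectively $\mathcal V$, is non-empty.
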